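# Prediction from noisy covariates in the Kronecker sum model: the price of the graph degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In errors-in-variables regression with a Kronecker sum covariance, an $s$-sparse coefficient vector can be estimated from order $s\log m$ trials. We ask how many trials are needed to predict the response from the $m$ noisy covariates. The data are Gaussian, and the latent covariance is well conditioned, has known trace, and has an inverse with at most $d$ nonzero entries per column. For measurement error of constant order, the minimax excess prediction risk from $n$ trials is of order
$$\frac{(s+d)\log m+d^2\log d}{n},$$
provided that $n\ge C(s+d^2)\log m$, $5\le d\le m^{1/7}$ and $s\le m^{1/3}$. The lower bound, capped at a constant, holds for every $n$. Consistent prediction is therefore impossible when $d^2\log d\ge n$, even with one active covariate. Up to a factor $\log d$, and under corresponding sample size conditions, we also determine the prediction rate for small measurement error and the rate for the coefficients for large measurement error. Both can be polynomially faster than the existing bounds. Our estimators use exhaustive search, and we do not claim that they run in polynomial time.

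## 1. Introduction

In neuroscience, genomics and other fields, a response is often related to many covariates that are measured with error. It is commonly held that such error matters for estimating coefficients but can be ignored for prediction, since one may regress on the observed covariates (Carroll et al., 2006, Section 2.6). In high dimensions this advice meets an obstacle: the coefficients of the latent covariates may be sparse while those of the observed covariates are not.

Park, Shedden and Zhou (2017), henceforth PSZ, provide a setting in which this obstacle can be measured. They assume that both the latent coefficients and the latent precision matrix are sparse, and they bound the estimation error for each. They then compare the explanatory power of the latent covariates with that of the Lasso and ridge regression on the observed ones. Their Lemma 5 analyzes this comparison when the dimension is fixed. We determine how far their bounds, and this comparison, can be carried when the dimension grows.

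### 1.1. Models and methods

We observe $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times m}$, where
$$y=X_0\beta+\varepsilon,\qquad X=X_0+B^{1/2}Z_2,\qquad X_0=Z_1A^{1/2}.\tag{1}$$
The matrices $Z_1,Z_2$ have independent standard normal entries, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, and the three are independent. Thus $\operatorname{vec}X$ has covariance $A\otimes I_n+I_m\otimes B$. Put $\Theta=A^{-1}$, $\tau=\operatorname{tr}(B)/n$ and $L=\log m$.

For an independent copy $(X',y')$, the prediction error $n^{-1}\mathbb E\|y'-X'u\|^2$ is minimized over $u$ by
$$b=(A+\tau I)^{-1}A\beta=(I+\tau\Theta)^{-1}\beta.\tag{2}$$
This is the fixed-dimensional limit of the Lasso and ridge estimators found by PSZ. The excess risk of $u$ is
$$\mathcal R(u)=(u-b)^T(A+\tau I)(u-b).$$
We estimate $b$ by substitution in (2). This requires an estimator of $\Theta$ that is more accurate on sparse vectors than an operator norm bound implies.

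### 1.2. Contributions

For bounded spectra, substituting the bounds of PSZ in (2) gives excess risk $O((s+\tau^2d^2)L/n)$. Under the assumptions of Sections 2 and 3 we prove the following.

* For constant $\tau$, the term $d^2\log m$ can be reduced to $d\log m+d^2\log d$, and no further. This part of the lower bound persists when $\beta$, $B$ and the clean training matrix $X_0$ are all known.
* For small $\tau$, the substitution bound can be improved by a power of $d$. We find the rate up to a factor $\log d$.
* For large measurement error, sparsity of $\Theta$ improves the rate for $\beta$ itself. Our bounds again agree up to a factor $\log d$.
* For constant $\tau$, the R-squared of the observed covariates pays the same price in $d$, whereas the latent R-squared does not.

Section 2 defines the estimators, Section 3 states the rates, Section 4 treats the R-squared comparison, and Section 5 concludes. All proofs are in the supplementary materials.

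**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Q\|_1$ for the largest $\ell_1$ norm of a column of $Q$. Let
$$\|Q\|_{(K)}=\max\{\|Qv\|:\|v\|=1,\ \|v\|_0\le K\}.$$
For $F\subset[m]^2$, the matrix $Q_F$ equals $Q$ on $F$ and is zero elsewhere. The positive constants $c,C,c_0,C_1$ depend only on the constant $M$ below, and $c,C$ may change from line to line.

## 2. Estimation in the additive Gaussian graphical model

Fix $M>1$, $5\le d\le m$ and $1\le s\le m$. We assume the following throughout.

* **(A1)** $\operatorname{tr}(A)=m$.
* **(A2)** The eigenvalues of $\Theta$ lie in $[1/M,M]$, and each column of $\Theta$ has at most $d$ nonzero entries.
* **(A3)** $\|\beta\|_0\le s$, $\|\beta\|\le1$ and $1/2\le\sigma^2\le1$.

Condition (A1) is the identifiability condition of PSZ. Let $\mathcal G$ be the set of precision matrices that satisfy (A1) and (A2). Let $\nu\ge1$ be a known upper bound on $\|B\|$, and put $N=n/(1+\nu)^2$. Nothing else about $B$ is used. Following Rudelson and Zhou (2017), set
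$$\hat\tau=\Big(\frac{\|X\|_F^2}{mn}-1\Big)_+,\qquad \hat\Gamma=\frac1nX^TX-\hat\tau I,\qquad \hat\gamma=\frac1nX^Ty.$$

A *pattern* is a nonempty set $F\subset[m]^2$ with at most $2d$ elements in each row and column. Let $q(F)$ be its largest number of elements in a row.

**Algorithm 1: Input $(\hat\tau,\hat\Gamma,\hat\gamma)$ and a large constant $C_1$.**

**(1)** Choose an $s$-sparse $\hat\beta$ with $\|\hat\gamma-\hat\Gamma\hat\beta\|_\infty\le C_1\sqrt{L/N}$.

**(2)** Choose $\hat\Theta\in\mathcal G$ such that
$$|u^T(\hat\Gamma\hat\Theta-I)v|\le C_1\sqrt{kL/N}\tag{3}$$
for all $k\le4d^2$ and all $k$-sparse unit vectors $u,v$, and such that for all patterns $F$,
$$\|(\hat\Theta\hat\Gamma\hat\Theta-\hat\Theta)_F\|^2\le C_1d\,\{L+q(F)\log(2|F|)\}/N.\tag{4}$$

**(3)** Return $\hat b=(I+\hat\tau\hat\Theta)^{-1}\hat\beta$.

If step (1) or (2) is infeasible, it returns $0$ or $I$, respectively. Constraint (4) reflects the cost of describing a small graph: each vertex costs $\log m$, but each edge costs only the logarithm of the graph's size.

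### 2.1. Related work

Loh and Wainwright (2012a) analyze corrected estimators of $\beta$ and $\Theta$ under additive error. Rudelson and Zhou (2017) and PSZ treat errors that are dependent across trials, and Fan et al. (2019) study algorithms for that case. Lower bounds for $\beta$ are due to Loh and Wainwright (2012b) and Belloni, Rosenbaum and Tsybakov (2017).

For missing covariates, Wang et al. (2019) show that the dependence on the corruption level changes when the design covariance is unknown. Chandrasekher, El Alaoui and Montanari (2020) use a known sparse graph for imputation. The preprint arXiv:2612.42617 gives minimax prediction rates under measurement error in terms of spectral quantities. Verzelen and Gassiat (2018) study explained variance without measurement error. We know of no earlier minimax analysis of (2) under joint sparsity of $\beta$ and $\Theta$.

Our proofs borrow several ideas. Constraint (3) extends that of Cai, Liu and Luo (2011), and the residual in (4) is the correction term of Janková and van de Geer (2015). We use a weighted form of the bound on a graph's spectral radius by its degree and density (Hayes, 2006).

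Mixtures over the support of a row come from Cai and Zhou (2012) and Cai, Liu and Zhou (2016). The latter prove the operator norm rate $d\sqrt{L/n}$ for clean data. That bound does not imply ours, because a single column of $\Theta$ can be estimated at the faster rate $\sqrt{dL/n}$. Our choice of edge weights is modeled on Collier, Comminges and Tsybakov (2017). The construction adds two devices: a tree that spreads one coordinate over many, and two pools of possible neighbors that the data cannot tell apart.

## 3. Theoretical properties

The lower bounds need one more condition.

* **(A4)** $d\le m^{1/7}$, $s\le m^{1/3}$, and $m$ exceeds a constant depending on $M$.

For a given $B$, we say that a loss is *at least $\rho$ in the minimax sense* if every estimator has loss at least $\rho$, with probability at least $1/4$, at some $(\Theta,\beta,\sigma)$ satisfying (A1)–(A3). The estimator may depend on $B$. Define
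$$\rho_n=\frac{(s+d)L+d^2\log d}{n},\qquad
\Psi=\tau^2d\,(d\wedge\sqrt{sL})+\tau^4d\,(d\wedge\sqrt{sdL})+\tau^6d^2.$$

**Theorem 1.** *Suppose (A1)–(A3) and $\|B\|\le M$, and take $\nu=M$ in Algorithm 1.*

*(a) If $n\ge C(s+d^2)L$, then with probability at least $1-C/m$,*
$$\mathcal R(\hat b)\le C\,\frac{sL+\tau^2dL+\Psi\log d}{n}\le C\rho_n.$$

*(b) If (A4) holds and $n\ge C(s+d^2)L$, then in the minimax sense the excess risk is at least*
$$c\,\frac{sL+\tau^2dL+\Psi+\tau^8d^2\log d}{n}.$$

*(c) If (A4) holds and $\tau\ge1/M$, then for every $n$ the excess risk is at least $c(\rho_n\wedge1)$ in the minimax sense.*

*The lower bounds remain valid when $X_0$ is observed. Their terms involving $d$ remain valid when $\beta$ and $\sigma$ are also known.*

**Remark 1.** For $\tau\ge1/M$, parts (a) and (c) identify the minimax rate as $\rho_n$. The substitution bound is then optimal if $d$ is a power of $m$, and it can otherwise lose a factor of order $\log m/\log d$. For small $\tau$ it can lose much more. When $s=1$ and $\tau=d^{-1/4}$, it gives $d^{3/2}/n$, while the minimax rate is $d^{1/2}/n$, both up to logarithms.

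Part (a) rests on the following refinement of Theorem 1 of PSZ.

**Theorem 2.** *Suppose (A1), (A2), $\|B\|\le\nu$ and $N\ge Cd^2L$. With probability at least $1-C/m$, we have $\|\hat\Theta-\Theta\|_1\le Cd\sqrt{L/N}$ and, simultaneously for all $K\ge1$,*
$$\|\hat\Theta-\Theta\|_{(K)}^2\le C\,\frac{dL+d\,(d\wedge\sqrt{KL})\log(2Kd)}{N}.$$

**Remark 2.** For $K=m$ and bounded $\nu$, this gives the rate $d\sqrt{L/n}$ in the first bound of their theorem. The three terms of $\Psi$ arise from $K=s$, $K=sd$ and $K\ge sd^2$. These bound the sizes of the successive graph neighborhoods of the support of $\beta$.

### 3.1. Large measurement error

The bounds for the corrected Lasso, including Theorem 2 of PSZ, scale as $\nu^2sL/n$ in squared error. Sparsity of $\Theta$ can remove one factor of $\nu$.

If $sL\le dL+d^2\log(sd)$, put $\tilde\beta=\hat\beta$. Otherwise, form $\tilde\beta$ by keeping the $s$ entries of $\hat\Theta\hat\gamma$ that are largest in absolute value.

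**Theorem 3.** *Suppose (A1)–(A3), $\nu\ge1$ and $n\ge C(\nu s+\nu^2d^2)L$.*

*(a) If $\|B\|\le\nu$, then with probability at least $1-C/m$,*
$$\|\tilde\beta-\beta\|^2\le C\,\frac{\nu sL+\nu^2\min\{sL,\ dL+d^2\log(sd)\}}{n}.$$

*(b) If (A4) holds, $s\ge2$ and $B=\nu I$, then in the minimax sense the squared error for $\beta$ is at least*
$$c\,\frac{\nu sL+\nu^2\min\{sL,\ dL+d^2\log(1+sL/d^2)\}}{n}.$$

**Remark 3.** The bounds match if $sL\le d^2$ or $s\ge d^3$, and they always agree up to a factor $C\log d$. In particular, $\nu^2sL/n$ cannot be improved when $d^2\ge sL$. When $s\ge\nu d^2$, the rate is $\nu sL/n$.

## 4. Consequences for R-squared

Let $\sigma_y^2=\beta^TA\beta+\sigma^2$. The two limits in Lemma 5 of PSZ are
$$R^2_{X_0}=\beta^TA\beta/\sigma_y^2,\qquad R^2_X=\beta^TAb/\sigma_y^2.$$
Although the first concerns unobserved covariates, it is the easier one to estimate.

**Theorem 4.** *Suppose (A1)–(A3) and $1/M\le\tau\le\|B\|\le M$.*

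*(a) If $n\ge CsL$, then $R^2_{X_0}$ can be estimated with error $O_P(n^{-1/2}+sL/n)$.*

*(b) Under (A4), the absolute error for $R^2_X$ is at least $c\{(n^{-1/2}+\rho_n)\wedge1\}$ in the minimax sense.*

*(c) Suppose that $n\ge C(s+d^2)L$ and that $B$ is block diagonal for a known split of the trials into two sessions, each of size at least $n/3$. Then $R^2_X$ can be estimated with error $O_P(n^{-1/2}+\rho_n)$.*

The two baselines used by PSZ can fail long before these limits are reached. For a continuous design, the Lasso solution is almost surely unique and has at most $n$ nonzero entries (Tibshirani, 2013). The ridge solution lies in the row space of $X$.

**Proposition 1.** *Let $1/M\le\tau\le\|B\|\le M$ and $m\ge Cnd$. There are $\Theta\in\mathcal G$ and a $1$-sparse unit vector $\beta$ for which every $n$-sparse vector $u$ has $\mathcal R(u)\ge c\,n^{-C/\log d}$. Moreover, with probability at least $1-e^{-n}$, every $u$ in the row space of $X$ has $\mathcal R(u)\ge c$.*

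**Example 1.** Let $s=1$, $B=I$, $m=n^7$ and $d=\lfloor n^\theta\rfloor$ with $0<\theta<1$. Then $\beta$ and $R^2_{X_0}$ can be estimated consistently for every $\theta$. Uniformly consistent prediction is possible exactly when $\theta<1/2$, and the same holds for estimating $R_X^2$. The Lasso and ridge regression fail to predict uniformly consistently for every $\theta$, however they are tuned.

## 5. Conclusion

Measurement error spreads a sparse regression along the conditional independence graph of the covariates. Sparsity of that graph still makes prediction possible, but at constant noise the required sample size is quadratic in the degree, up to logarithms. Our results concern growing dimension and do not contradict the hawkmoth analysis of PSZ, which uses twenty spline coefficients.

Three questions remain open. We have not removed the factor $\log d$ between the bounds for small $\tau$, or in the intermediate range of Theorem 3. We do not know whether polynomial-time estimators attain our rates. Finally, Theorem 4(c) requires two independent sessions.

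# Supplementary materials

Section A states the main lemmas. Sections B and C prove the upper and lower bounds in Theorems 1–3. Section D proves the lemmas, and Section E proves the results of Section 4.

## A. Main lemmas

We use three standard facts. First, let $\xi$ be a centered Gaussian vector whose covariance has norm at most $\kappa$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|\xi^TQ\xi-\mathbb E\xi^TQ\xi|\ge t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\kappa^2\|Q\|_F^2},\frac{t}{\kappa\|Q\|}\Big)\Big\}.\tag{5}$$
Second, if $J,J'$ are independent uniform $q$-subsets of a $k$-set, then Theorem 4 of Hoeffding (1963) gives
$$\mathbb E e^{x|J\cap J'|}\le\exp\{q^2(e^x-1)/k\},\qquad x\ge0.\tag{6}$$
Third, let $p_Q$ be the density of $\mathcal N(0,I+Q)$. For symmetric $Q,Q'$ of norm less than one, Gaussian integration gives
$$\int p_Qp_{Q'}/p_0=\det(I-QQ')^{-1/2}.\tag{7}$$

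### A.1. Deviation bounds

Put $\Xi=\hat\Gamma-A$ and $g=\hat\gamma-A\beta$.

**Lemma 1.** *Let $\nu\ge1$, $\|B\|\le\nu$ and $N\ge L$. With probability at least $1-C/m$, the following hold.*

*(i) $|\hat\tau-\tau|\le CN^{-1/2}$, $\|\Xi\beta\|_\infty\le C\sqrt{L/N}$ and $\|g\|_\infty\vee\|\Theta g\|_\infty\le C\sqrt{\nu L/n}$.*

*(ii) For $T_1,T_2\in\{I,\Theta\}$, all $k\le N/L$ and all $k$-sparse unit vectors $u,v$, we have $|u^TT_1\Xi T_2v|\le C\sqrt{kL/N}$.*

*(iii) If $N\ge d^2L$, then $\|(\Theta\Xi\Theta)_F\|^2\le Cd\{L+q(F)\log(2|F|)\}/N$ for all patterns $F$.*

### A.2. Two pools of hidden neighbors

Let $D=\lfloor(d-1)/2\rfloor\ge2$. Fix disjoint sets of coordinates: a set $S$ of $K$ *sources*, and two *pools* $U_0,U_1$ of size $\lfloor m/8\rfloor$.

A *configuration* consists of distinct pool coordinates $k_1,\dots,k_h$ and $q$-subsets $S_1,\dots,S_h$ of $S$, with no source in more than $D$ of the subsets. For a weight $\omega>0$, put
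$$E=\omega\sum_{i=1}^he_{k_i}\mathbf 1_{S_i}^T,\qquad \mu=\|E\mathbf 1_S\|^2/K=hq^2\omega^2/K.$$
The row and column sums give $\|E\|^2\le\omega^2qD$. Let $\pi_t$ be the uniform law on configurations with every $k_i$ in $U_t$. We require
$$\begin{gathered}q\le D\wedge\lceil K/2\rceil,\qquad 1\le h\le\frac{KD}{2q}\wedge m^{3/7},\qquad \omega^2qD\le c_0,\\ N\omega^2\le c_0\max\{L/q,\ \log(1+KL/q^2)\}.\end{gathered}\tag{8}$$
Since $K\le m$, these conditions imply
$$Nq^2\omega^4\le2c_0^2L.\tag{9}$$

**Lemma 2.** *Let $\nu\ge0$ and $N=n/(1+\nu)^2$. Suppose that (8) holds with $c_0$ small and $m$ large. Fix a vector $\gamma$ supported on $S$ with $\|\gamma\|\le1/2$. Observe $n$ independent centered Gaussian vectors with covariance*
$$\begin{pmatrix}(I-E-E^T)^{-1}+\nu I&\gamma\\ \gamma^T&1\end{pmatrix},$$
*where the first block is indexed by $S\cup U_0\cup U_1$. Then the mixture laws under $\pi_0$ and $\pi_1$ are at total variation distance at most $Cm^{-1/50}$.*

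### A.3. Spreading a sparse vector

Take $s'$ complete $D$-ary trees of depth $r$ whose leaves are the sources, so that $K=s'D^r$. Suppose that this forest has at most $m/4$ nodes and is disjoint from the pools. Let $f_l$ be the normalized indicator of level $l$, so that $f_0$ is $s'$-sparse and $f_r=K^{-1/2}\mathbf 1_S$.

Let $\Pi_{ij}=D^{-1/2}$ if $j$ is a child of $i$, and $\Pi_{ij}=0$ otherwise. For a small $\alpha=\alpha(M)$, put $H=(I-\alpha\Pi)^T(I-\alpha\Pi)$. Let $\lambda_0=1$ and $\lambda_1\in\{1,1+\alpha\}$. For a configuration in pool $t$, define the symmetric matrix $\Theta$ by the following blocks:

* the forest block is $H$;
* the blocks of $U_0$ and $U_1$ are $\lambda_0^{-1}I$ and $\lambda_1^{-1}I$;
* the block with rows $U_t$ and columns $S$ is $-\lambda_t^{-1/2}E$;
* the remaining *filler* coordinates have block $\lambda_*(E)^{-1}I$, with $\lambda_*(E)$ chosen so that (A1) holds.

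All other entries are zero. The constant $c_0$ is chosen after $\alpha$.

**Lemma 3.** *Suppose that $E=0$ or $\omega^2qD\le c_0$.*

*(i) $\Theta\in\mathcal G$, and $|\lambda_*(E)-\lambda_*(0)|\le Chq\omega^2/m$.*

*Now let $\beta=f_0$, $\sigma=1$, $\lambda_1=1+\alpha$ and $\tau\le M$.*

*(ii) If $E=0$, then $b$ equals $wf_r$ on $S$, where $w\ge(\alpha\tau)^r(1+4\tau)^{-r-1}$.*

*(iii) If $r\le3$, then under $\pi_t$ the vector $b$ vanishes on $U_{1-t}$, and $\|b_{U_t}\|^2\ge c\tau^{2r+2}\mu$.*

*(iv) If $r\le3$ and $\tau\ge1/M$, every value of $R_X^2$ under $\pi_1$ exceeds every value under $\pi_0$ by at least $c\mu$.*

## B. Proofs of the upper bounds

We work on the event of Lemma 1. For large $C_1$, the true $\beta$ and $\Theta$ are then feasible in Algorithm 1. Put $\Delta=\hat\Theta-\Theta$ and $\eta=\sqrt{L/N}$. The sample size condition allows us to take $\delta=d\eta$ below any fixed constant. The matrix $\Delta$ is symmetric and has at most $2d$ nonzero entries per row.

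### B.1. Proof of Theorem 2

*Step 1: single columns.* We have
$$A\Delta=(\hat\Gamma\hat\Theta-I)-\Xi\Theta-\Xi\Delta.\tag{10}$$
Take the inner product of the $j$th column of (10) with the column $\Delta_j$. By (3) and Lemma 1(ii),
$$\|\Delta_j\|^2/M\le C\sqrt d\,\eta\,(\|\Delta_j\|+\|\Delta_j\|^2).$$
Hence
$$\max_j\|\Delta_j\|\le C\sqrt d\,\eta,\qquad \|\Delta\|\le\|\Delta\|_1\le C\delta.\tag{11}$$

*Step 2: light rows.* Fix a unit vector $v$ with support $J$, where $|J|\le K$, and an integer $1\le q\le2d$. Call a row of $\Delta$ *heavy* if it has more than $q$ nonzero entries in the columns $J$, and *light* otherwise. There are at most $2Kd/q$ heavy rows.

Let $F$ be the set of nonzero positions in the light rows and the columns $J$, so that $|F|\le2Kd$. We restrict to $F$ the identity
$$\Delta=(\hat\Theta\hat\Gamma\hat\Theta-\hat\Theta)-\Theta\Xi\Theta-\Delta\Xi\Theta-\Theta\Xi\Delta-\Delta\hat\Gamma\Delta.$$
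The first two terms are bounded by (4) and Lemma 1(iii). For the others, Cauchy–Schwarz shows that a matrix supported on a pattern has operator norm at most $\sqrt{2d}$ times its largest row norm. The same holds with columns.

By (11) and Lemma 1(ii), the rows of $(\Delta\Xi\Theta)_F$ and the columns of $(\Theta\Xi\Delta)_F$ have norm at most $Cd\eta^2$. Both matrices therefore have operator norm at most $C\delta\sqrt d\,\eta$.

If $z$ is a $2d$-sparse unit vector supported on $J$, then $\Delta z$ is $4d^2$-sparse, and
$$|\Delta_j^T\hat\Gamma\Delta z|\le(M+C\delta)\|\Delta_j\|\,\|\Delta\|_{(K)}.$$
Thus $\|(\Delta\hat\Gamma\Delta)_F\|\le C\delta\|\Delta\|_{(K)}$. Altogether,
$$\|\Delta_F\|\le C\sqrt{d\{L+q\log(2Kd)\}/N}+C\delta\|\Delta\|_{(K)}.\tag{12}$$

*Step 3: heavy rows.* If $KL>d^2$, take $q=2d$. There are then no heavy rows, and $\Delta v=\Delta_Fv$.

Otherwise take $q=\lceil\sqrt{KL}\rceil\le d$ and $k=\lceil2Kd/q\rceil$. Then $K\le k\le4d^2$ and $kL\le4d\sqrt{KL}$. Write $\Delta v=u+\Delta_Fv$, where $u$ is $k$-sparse.

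Sort the entries of $\Delta v$ by magnitude and cut them into blocks of length $k$. By (11), the Euclidean norms of the blocks sum to at most
$$\|\Delta v\|+\|\Delta v\|_1/\sqrt k\le C\delta.$$
Lemma 1(ii), applied to each block, gives $|u^T\Xi\Delta v|\le C\delta\sqrt k\,\eta\|u\|$. Using (10), (3) and Lemma 1(ii) once more,
$$\|u\|^2/M-M\|u\|\,\|\Delta_F\|\le u^TA\Delta v\le C\sqrt k\,\eta\|u\|.$$
Therefore $\|\Delta v\|\le C(\sqrt k\,\eta+\|\Delta_F\|)$.

In either case, insert (12), take the maximum over $v$, and absorb $C\delta\|\Delta\|_{(K)}$ into the left side. ∎

### B.2. Proof of Theorem 1(a)

The vector $u=\hat\beta-\beta$ is $2s$-sparse and satisfies $\|\hat\Gamma u\|_\infty\le C\eta$. If $N\ge CsL$, Lemma 1(ii) gives
$$\|u\|^2/(2M)\le u^T\hat\Gamma u\le C\sqrt s\,\eta\|u\|,$$
and hence
$$\|\hat\beta-\beta\|^2\le CsL/N.\tag{13}$$
Next,
$$(I+\hat\tau\hat\Theta)(\hat b-b)=\hat\beta-\beta-(\hat\tau-\tau)\hat\Theta b-\tau\Delta b.$$
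Since $I+\hat\tau\hat\Theta\succeq I$ and $\|b\|\le1$, we obtain $\mathcal R(\hat b)\le C(sL/n+\tau^2\|\Delta b\|^2)$.

Put $\varrho=M\tau/(1+M\tau)$, which is bounded away from one. In the Neumann series
$$b=\sum_{r\ge0}\frac{\tau^r}{(1+M\tau)^{r+1}}(MI-\Theta)^r\beta,$$
the $r$th term is $sd^r$-sparse and has norm at most $\varrho^r$. Thus
$$\|\Delta b\|\le\sum_{r\ge0}\varrho^r\|\Delta\|_{(sd^r)}.$$
We have $\log(2sd^{r+1})\le(r+1)\log(2sd)$ and $\sum_{r\ge2}\varrho^r\sqrt{r+1}\le C\tau^2$. Theorem 2 therefore gives
$$n\tau^2\|\Delta b\|^2\le C\{\tau^2dL+\Psi\log(2sd)\}.$$
If $s\le d^2$, then $\log(2sd)\le4\log d$. If $s>d^2$, then $\Psi\log(2sd)\le Cd^2L\le CsL$. This proves the first inequality, and $\Psi\le Cd^2$ gives the second. ∎

### B.3. Proof of Theorem 3(a)

If $sL\le dL+d^2\log(sd)$, then $s\le3d^2$, so (13) applies.

Otherwise let $x=\hat\Theta\hat\gamma$, and let $J$ be the union of the supports of $\tilde\beta$ and $\beta$. Since $\tilde\beta$ is a best $s$-sparse approximation to $x_J$, we have $\|\tilde\beta-\beta\|\le2\|(x-\beta)_J\|$. Now
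$$x-\beta=\Delta A\beta+\Theta g+\Delta g.$$
By symmetry of $\Delta$, the first term has norm at most $M\|\Delta\|_{(2s)}$ on $J$. By Lemma 1(i) and (11), the other two have entries bounded by $C\sqrt{\nu L/n}$. Theorem 2 finishes the proof. ∎

## C. Proofs of the lower bounds

We use Le Cam's method. Suppose that two priors give mixture laws at total variation distance at most $1/2$, and that their targets are always at least $2x$ apart. Then every estimator has error at least $x$ with probability at least $1/4$ at some parameter. Each stated bound is a sum of boundedly many terms, so we may prove the terms separately.

When we apply Lemma 2, the filler columns are independent of the other columns and have independent entries of variance $\lambda_*(E)+\nu$. By Lemma 3(i) and (9), replacing $\lambda_*(E)$ by $\lambda_*(0)$ costs a Kullback–Leibler divergence of at most
$$CN(hq\omega^2)^2/m\le CLm^{-1/7}.$$
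By Pinsker's inequality, we may therefore treat their law as fixed.

### C.1. The term in $s$

This argument is standard (Ingster, Tsybakov and Verzelen, 2010). Let $\Theta=I$ and observe $(X_0+\sqrt\nu Z_2,y)$, where $\nu\ge0$. Compare $(\beta,\sigma^2)=(0,1)$ with $(\omega\mathbf 1_J,1-s\omega^2)$, where $J$ is a uniform $s$-subset of $[m]$ and
$$\omega^2=\frac{(1+\nu)L}{8n}\wedge\frac1{2s}.$$
By (7), (6) and (A4), the second moment of the likelihood ratio is
$$\mathbb E\Big(1-\frac{\omega^2|J\cap J'|}{1+\nu}\Big)^{-n}\le\exp(s^2m^{-3/4})\le\exp(m^{-1/12}).$$
So the two laws are close in total variation.

This proves the term $\nu sL/n$ of Theorem 3(b). For $\nu=0$, the data (1) with any fixed $B$ can be simulated from $(X_0,y)$. Since $b=\beta/(1+\tau)$, we also get the term $(sL/n)\wedge1$ of Theorem 1.

### C.2. Proof of Theorem 1(b) and (c)

Use Section A.3 with $\beta=f_0$, $\sigma=1$ and $\lambda_1=1+\alpha$. A row of $X_0$ can be generated from $z\sim\mathcal N(0,(I-E-E^T)^{-1})$ as follows. Keep the source coordinates and multiply each pool $U_t$ by $\sqrt{\lambda_t}$. Moving up the forest, set
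$$x_i=\alpha D^{-1/2}\sum_{j\text{ child of }i}x_j+\zeta_i$$
with independent standard normal $\zeta_i$. Finally, add the fillers.

This procedure does not depend on the configuration or on the prior. Neither does the generation of $(X,y)$ from $X_0$. Lemma 2 with $\nu=0$ and $\gamma=0$ therefore shows that the two mixture laws of $(X_0,X,y)$ are at distance at most $1/2$. By Lemma 3(iii), the excess risk is at least $c\tau^{2r+2}\mu$.

Take $h=\lfloor KD/(2q)\rfloor$, so that $\mu\ge\omega^2qD/4$. We use three choices of the remaining parameters.

| $r$ | $K=s'D^r$ | $q$ | $n\omega^2$ | lower bound on $n\mu$ |
|---|---|---|---|---|
| $0$ | $1$ | $1$ | $c_0L$ | $c\,dL$ |
| $0,1,2$ | $sD^r\wedge D^2$ | $D\wedge\lceil K/2\rceil\wedge\lceil\sqrt{KL}\rceil$ | $c_0\log(5/4)$ | $c\,d(d\wedge K\wedge\sqrt{KL})$ |
| $3$ | $D^3$ | $D$ | $c_0\log D$ | $c\,d^2\log d$ |

In each case $s'\le s$ and $1\le h\le D^3\le m^{3/7}$. The other conditions in (8) hold when $n\ge d^2L$.

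The first and third rows give $\tau^2dL/n$ and $\tau^8d^2\log d/n$. In the second row,
$$d\wedge\sqrt{KL}\ge c(d\wedge\sqrt{sd^rL}).$$
If $K\ge L$, this row gives the term of $\Psi/n$ with the factor $\tau^{2r+2}$. If $K<L$, that term is at most $C\tau^2dL/n$ and is already covered. This proves (b).

For (c), use the first and third rows, and decrease $\omega$ if necessary so that $\omega^2qD\le c_0$. Then $\mu\ge c\{(dL/n)\wedge1\}$ and $\mu\ge c\{(d^2\log d/n)\wedge1\}$, respectively. ∎

### C.3. Proof of Theorem 3(b)

Use Section A.3 with $r=0$ and $\lambda_1=1$. Put
$$\gamma=f_0/2,\qquad \beta=\Theta\gamma=\gamma-E\gamma,\qquad \sigma^2=3/4.$$
Then $A\beta=\gamma$ and $\sigma_y^2=1$, and (A3) holds if $K+h\le s$. Apart from the fillers, the rows of $(X,y)$ follow the law in Lemma 2.

Under $\pi_t$, the vector $\beta$ vanishes on $U_{1-t}$ and has squared norm $\mu/4$ on $U_t$. The squared error is therefore at least $c\mu$.

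First take $K=q=1$, $h=(s-1)\wedge\lfloor D/2\rfloor$ and $N\omega^2=c_0L$. This gives $N\mu\ge c(s\wedge d)L$.

Next take
$$K=\lfloor s/2\rfloor,\qquad h=1\vee\lfloor K/2\rfloor,\qquad q=D\wedge\lceil K/2\rceil\wedge\lceil\sqrt{KL}\rceil,$$
with $N\omega^2=c_0\log(1+KL/q^2)$. Then $N\mu\ge cq^2\log(1+KL/q^2)$, and there are three cases.

* If $q=D$, this is at least $cd^2\log(1+sL/d^2)$.
* If $q=\lceil\sqrt{KL}\rceil$, it is at least $csL$.
* If $q=\lceil K/2\rceil$, then $s\le Cd$, and the first choice already gives $csL$.

Both choices satisfy (8), by (A4) and the sample size condition. Together with Section C.1, they prove the claim. ∎

## D. Proof of lemmas

### D.1. Proof of Lemma 1

The covariance of $\operatorname{vec}X$ has norm at most $M+\nu$. Applying (5) to $\|X\|_F^2$ gives $|\hat\tau-\tau|\le CN^{-1/2}$ with probability at least $1-2e^{-m}$.

Let $\Xi_0=X^TX/n-A-\tau I$, so that $\Xi=\Xi_0+(\tau-\hat\tau)I$. For a fixed matrix $Q$, (5) gives
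$$\mathbb P(|\langle\Xi_0,Q\rangle|\ge t)\le2\exp\{-cN\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}.\tag{14}$$
The bound on $\Xi\beta$ follows by a union bound. So does (ii), using $1/4$-nets of size $9^k$ on each of at most $m^{2k}$ pairs of supports.

For a unit vector $u$, the Gaussian vector $(Xu/\sqrt\nu,y)$ has covariance of norm at most $C$. Applying (5) to the inner product of its two halves, and taking a union bound, proves the claims about $g$.

For (iii), put $Z=\Theta\Xi_0\Theta$. By (i) and (ii), its entries are at most $C\sqrt{L/N}$ in absolute value. Consider a pattern $F$ with $f$ elements that meets $p\ge2$ rows and columns in total. Form $Q$ by rounding the entries of $Z_F$ toward zero to multiples of $N^{-1/2}$. Then
$$\|Q\|\le Cd\sqrt{L/N}\le C,\qquad \langle Z,Q\rangle\ge\|Q\|_F^2,\qquad \|Z_F\|_F^2\le2\|Q\|_F^2+2f/N.$$

For a fixed $Q$ with $\|Q\|\le C$, the middle event has probability at most $2\exp(-cN\|Q\|_F^2)$, by (14). The sum of these probabilities over lattice matrices supported on $F$ with $N\|Q\|_F^2\ge x$ is at most
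$$2e^{-cx/2}\Big(\sum_{j\in\mathbb Z}e^{-cj^2/2}\Big)^f\le2e^{-cx/2}C^f.$$
There are at most $(2m)^pp^{2f}$ patterns with given $p$ and $f$. Take $x=C(pL+f\log p)$ and sum over $p$ and $f$. The entries of $\Theta\Xi\Theta-Z$ are $O(N^{-1/2})$, so outside a further event of probability $1/m$, every pattern satisfies
$$N\|(\Theta\Xi\Theta)_F\|_F^2\le C(pL+f\log p).\tag{15}$$

Now fix $F$, and put $Y=(\Theta\Xi\Theta)_F$ and $\lambda=C\{L+q(F)\log(2|F|)\}/N$. Applying (15) to the subpatterns of $F$ shows that
$$\|Y_{J_1\times J_2}\|_F^2\le\lambda(|J_1|+|J_2|)\quad\text{for all }J_1,J_2\subset[m].$$
For unit vectors $u,v$, take $J_1=\{i:u_i^2>t\}$ and $J_2=\{j:v_j^2>t\}$, and integrate over $t>0$. This yields $\sum_{ij}Y_{ij}^2(u_i^2\wedge v_j^2)\le2\lambda$. Since $F$ is a pattern, we also have $\sum_{(i,j)\in F}(u_i^2\vee v_j^2)\le4d$. Cauchy–Schwarz now gives $|u^TYv|^2\le8d\lambda$. ∎

### D.2. Proof of Lemma 2

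Any $h-1$ of the subsets saturate at most $(h-1)q/D<K/2$ sources, where a source is saturated if it lies in $D$ of them. In particular, configurations exist.

*Step 1: moving one neighbor.* Let $\pi^{(i)}$ be uniform on configurations with $k_1,\dots,k_i\in U_1$ and the remaining $k_l$ in $U_0$. It suffices to bound the distance between the mixtures under $\pi^{(i-1)}$ and $\pi^{(i)}$ by $Cm^{-9/20}$, since $h\le m^{3/7}$.

The variables $(k_l,S_l)_{l\ne i}$ have the same law under both priors, and we condition on them. Then $S_i$ is a uniform $q$-subset of the unsaturated sources. Independently, $k_i$ is uniform on the unused coordinates of its pool, of which there are at least $m/9$.

Let $P_0$ be the law of the data when the $i$th term of $E$ is deleted. Under $P_0$, the data columns $\xi_k$ at unused pool coordinates are independent and identically distributed. They are also independent of the remaining data $\zeta$.

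After averaging over $S_i$, the likelihood ratio for $k_i=k$ is $\ell(\zeta,\xi_k)$, with the same function $\ell$ for every $k$ in either pool. Each mixture density is the average of these ratios over one pool. By conditional independence, each is within $(9\mathbb E_0\ell^2/m)^{1/2}$ of the same function $\mathbb E_0[\ell\mid\zeta]$ in $L^1(P_0)$. It remains to show that $\mathbb E_0\ell^2\le m^{1/10}$.

*Step 2: the second moment.* Let $\Lambda$ be the matrix $(I-E-E^T)^{-1}$ with the $i$th term deleted, so that $I/2\preceq\Lambda\preceq2I$. Put
$$e=e_k,\qquad a=\omega\mathbf 1_{S_i},\qquad \bar a=\Lambda a,\qquad \chi=a^T\Lambda a.$$
By block inversion, restoring the term changes $\Lambda$ by
$$\frac{\bar ae^T+e\bar a^T+\bar a\bar a^T+\chi ee^T}{1-\chi}.\tag{16}$$

Let $\Sigma$ be the full covariance under $P_0$. The first block of $\Sigma^{-1}$ is $(\Lambda+\nu I-\gamma\gamma^T)^{-1}$, which has norm at most $C/(1+\nu)$. Moreover, $\Sigma^{-1}e=e/(1+\nu)$ and $e\perp\bar a$.

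Let $Q_a$ be the matrix (16), padded with zeros and multiplied on both sides by $\Sigma^{-1/2}$. Then $\|Q_a\|_F\le C\|a\|/(1+\nu)$. For an independent copy $a'$ of $a$, the cross terms between the first two and the last two summands in (16) have zero trace. Hence
$$\operatorname{tr}(Q_aQ_{a'})=\frac{2a^T\Phi a'+O(\|a\|^4)}{(1+\nu)^2},\qquad \Phi=(1+\nu)\Lambda(\Lambda+\nu I-\gamma\gamma^T)^{-1}\Lambda,$$
where $\|\Phi\|\le C$. Also,
$$-\log\det(I-Q_aQ_{a'})=\operatorname{tr}(Q_aQ_{a'})+O(\|Q_a\|_F^2\|Q_{a'}\|_F^2).$$
Thus (7) gives
$$\mathbb E_0\ell^2\le e^{CNq^2\omega^4}\,\mathbb E\exp(Na^T\Phi a').$$

For every integer $p\ge0$,
$$|\mathbb E(a^T\Phi a')^p|=|\langle\mathbb Ea^{\otimes p},\Phi^{\otimes p}\mathbb Ea^{\otimes p}\rangle|\le\|\Phi\|^p\,\mathbb E(a^Ta')^p.$$
Summing the exponential series, we obtain
$$\mathbb E\exp(Na^T\Phi a')\le\mathbb E\exp(CN\omega^2|S_i\cap S_i'|).$$

If $N\omega^2\le c_0L/q$, the right side is at most $m^{Cc_0}$. Otherwise, by (8) and (6), it is at most
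$$\exp\Big[\frac{2q^2}{K}\Big\{\Big(1+\frac{KL}{q^2}\Big)^{Cc_0}-1\Big\}\Big]\le m^{2Cc_0},$$
where we used concavity and $Cc_0\le1$. With (9), this gives $\mathbb E_0\ell^2\le m^{1/10}$ for small $c_0$. ∎

### D.3. Proof of Lemma 3

(i) A forest column has nonzero entries only at the parent, at the $D$ siblings including the node itself, and at no more than $D$ children or pool coordinates. This is at most $2D+1\le d$ entries. A pool column has at most $q+1\le d$ nonzero entries.

We have $\|\Pi\|\le1$, and we may take $c_0\le\alpha^2$. The block on the forest and the pools is then $I+O(\alpha)$ in operator norm. There are at least $m/2$ fillers, so $\lambda_*=1+O(\alpha)$. Hence $\Theta\in\mathcal G$ for small $\alpha$.

Expand the inverse of the block on the forest and the pools around $E=0$. The linear term is block off-diagonal and has trace zero. The remainder has trace $O(\|E\|_F^2)=O(hq\omega^2)$. Dividing by the number of fillers gives the bound on $\lambda_*$.

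(ii) For $l<r$ we have $\Pi f_{l+1}=f_l$ and $\Pi^Tf_l=f_{l+1}$, while $\Pi f_0=\Pi^Tf_r=0$. So the span of $f_0,\dots,f_r$ is invariant under $H$. In this basis, $I+\tau H$ is tridiagonal, with off-diagonal entries $-\alpha\tau$ and eigenvalues in $[1,1+4\tau]$.

Put $G=(I+\tau H)^{-1}$. By Cramer's rule, $w=f_r^TGf_0$ equals $(\alpha\tau)^r$ divided by the determinant of this tridiagonal matrix. This proves (ii). It also shows that $\|EG\beta\|^2=w^2\mu$ for every configuration.

(iii) Let $b^\circ$ be the forest part of $b$, and put $\kappa_t=\tau^2/(\lambda_t+\tau)$. The equation $(I+\tau\Theta)b=\beta$ gives $b_{U_{1-t}}=0$ and
$$b_{U_t}=\frac{\tau\sqrt{\lambda_t}}{\lambda_t+\tau}Eb^\circ,\qquad (G^{-1}-\kappa_tE^TE)b^\circ=\beta.$$
Hence $Eb^\circ=(I-\kappa_tEGE^T)^{-1}EG\beta$. Since $0\preceq\kappa_tEGE^T\preceq Mc_0I$, we get $\|Eb^\circ\|^2\ge w^2\mu$. The claim follows from (ii).

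(iv) The Woodbury identity gives
$$\beta^Tb=\beta^TG\beta+\kappa_tw^2\mu+O(c_0\mu)$$
and
$$\beta^TA\beta=\beta^T(H-E^TE)^{-1}\beta=\beta^TH^{-1}\beta+(f_r^TH^{-1}f_0)^2\mu+O(c_0\mu).$$
Apart from the error terms, only $\kappa_t$ depends on the configuration. Since $Ab=A\beta-\tau b$,
$$R_X^2=\frac{\beta^TA\beta-\tau\beta^Tb}{1+\beta^TA\beta}.$$
Both $w$ and $\kappa_0-\kappa_1$ are bounded below by positive constants that depend only on $M$ and $\alpha$. Taking $c_0$ small proves the claim. ∎

## E. R-squared analysis

### E.1. Proof of Theorem 4

The statistic $\|y\|^2/n$ estimates $\sigma_y^2\ge1/2$ with error $O_P(n^{-1/2})$. For (a) and (c), it therefore suffices to estimate the numerators.

(a) With $u=\hat\beta-\beta$,
$$2\hat\beta^T\hat\gamma-\hat\beta^T\hat\Gamma\hat\beta=(2\beta^T\hat\gamma-\beta^T\hat\Gamma\beta)+2u^T(\hat\gamma-\hat\Gamma\beta)-u^T\hat\Gamma u.$$
The first term is $\beta^TA\beta+O_P(n^{-1/2})$ by (5). The other two are $O_P(sL/n)$ by (13) and Lemma 1(i) and (ii).

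(b) Use the first and third rows of the table in Section C.2, with $\omega$ reduced as there. Lemma 3(iv) then gives the terms involving $d$.

In Section C.1 with $\nu=0$, we have $R_X^2=\|\beta\|^2/(1+\tau)$. This gives the term involving $s$.

Finally, take $\Theta=I$, $\beta=e_1$ and $\sigma^2\in\{1,1-c/\sqrt n\}$. The two laws have Kullback–Leibler divergence $O(c^2)$, and their values of $R_X^2=\{(1+\tau)(1+\sigma^2)\}^{-1}$ differ by order $n^{-1/2}$.

(c) Compute $\hat\beta$ and $\hat\Theta$ from the first session, and form $\hat b$ with the estimate $\hat\tau$ from all trials. Section B.2 applies unchanged and gives $\mathcal R(\hat b)=O_P(\rho_n)$.

Compute $\hat\Gamma_2=A+\Xi_2$ and $\hat\gamma_2=A\beta+g_2$ from the second session. Then
$$2\hat b^T\hat\gamma_2-\hat b^T(\hat\Gamma_2+\hat\tau I)\hat b=\beta^TAb-\mathcal R(\hat b)+2\hat b^Tg_2-\hat b^T\Xi_2\hat b-(\hat\tau-\tau)\|\hat b\|^2.$$
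With probability at least $1-C/m$, we have $\|\hat\beta\|\le2$ and $|\hat\tau-\tau|\le1/(2M)$. On this event,
$$\hat b=\sum_{p\ge0}(\tau-\hat\tau)^pu_p,\qquad u_p=\hat\Theta^p(I+\tau\hat\Theta)^{-p-1}\hat\beta,\qquad \|u_p\|\le2M^p.$$

The vectors $u_p$ are independent of the second session. Given the first session, with $\|\hat\beta\|\le2$, (5) bounds the expectations of $|u_p^Tg_2|$ and $|u_p^T\Xi_2u_{p'}|$ by $CM^pn^{-1/2}$ and $CM^{p+p'}n^{-1/2}$. Summing with weights $(2M)^{-p}$ and $(2M)^{-p-p'}$ shows that $\hat b^Tg_2$ and $\hat b^T\Xi_2\hat b$ are $O_P(n^{-1/2})$. So is the last term of the identity, by Lemma 1(i). ∎

### E.2. Proof of Proposition 1

In Section A.3, take $E=0$, $s'=1$ and the least $r$ with $D^r\ge2n$. The tree has at most $2nd\le m/4$ nodes, and $r\le1+\log(2n)/\log D$. An $n$-sparse vector vanishes on at least half of the leaves. By Lemma 3(ii), its squared distance from $b$ is at least
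$$w^2/2\ge c^{r+1}\ge c\,n^{-C/\log d}.$$

For the second claim, (5) and a net of the unit sphere in $\mathbb R^n$ give, with probability at least $1-e^{-n}$,
$$\|Xb\|^2\le Cn,\qquad \|XX^T/m-I-B\|\le C\sqrt{n/m}.$$
The projection of $b$ on the row space of $X$ then has squared norm at most $\|Xb\|^2/\lambda_{\min}(XX^T)\le Cn/m$. Since $\|b\|\ge1/(1+M^2)$ and $m\ge Cnd$, the distance from $b$ to that space is at least a constant. ∎

## References

Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *J. R. Stat. Soc. B* **79**.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106**.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**.

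Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**.

Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Chapman & Hall.

Chandrasekher, K. A., El Alaoui, A. and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**.

Fan, R., Jang, B., Sun, Y. and Zhou, S. (2019). Precision matrix estimation with noisy and missing data. arXiv:1904.03548.

Hayes, T. P. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *Proc. FOCS*.

*High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality.* Preprint, arXiv:2612.42617.

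Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* **9**.

Loh, P.-L. and Wainwright, M. J. (2012a). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40**.

Loh, P.-L. and Wainwright, M. J. (2012b). Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression. *Proc. ISIT*.

Park, S., Shedden, K. and Zhou, S. (2017). Non-separable covariance models for spatio-temporal data, with applications to neural encoding analysis. arXiv:1705.05265.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**.

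Rudelson, M. and Zhou, S. (2017). Errors-in-variables models with dependent measurements. *Electron. J. Stat.* **11**.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7**.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* **174**.
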